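# Pure Transformers Interpolate Invariant Graph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Kim et al. (2022) that a standard Transformer with node and type identifiers approximates every order-$k$ invariant graph network ($k$-IGN). The original proof designs one attention head for each equivariant basis tensor and takes a hardmax limit. We give all heads a single score, whose binary digits record which indices coincide, and let head $h$ multiply it by $h$. Lagrange interpolation then recovers every equivariant linear layer exactly from the outputs of the heads. The proof keeps the original depth, width and number of heads, uses smaller heads, and is uniform over all orthonormal node identifiers. For ReLU networks it gives zero error on compact sets.

## 1 Introduction

A Transformer [1] can process a graph or hypergraph without any change of architecture if the structure is written into its tokens. Kim et al. (2022) [2] justified this approach for their Tokenized Graph Transformer (TokenGT). They showed that one layer with $\mathrm{bell}(2k)$ heads approximates any order-$k$ equivariant linear layer [2, Theorem 1], and that $T$ such layers approximate any $T$-layer $k$-IGN [2, Theorem 2]. Their comparisons with the Weisfeiler-Lehman (WL) test and with message passing rest on this result.

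Their proof makes each head imitate one binary basis tensor. This requires splitting membership in an equivalence class into Boolean tests, combining the tests into a signed score for each class, identifying its maximizers, and letting the weights tend to infinity. Rows on which a basis tensor vanishes need separate treatment, since softmax cannot produce them.

Instead, we ask only that the heads *span* the equivariant maps. For this, the score has only to take different values on different classes, which a binary encoding guarantees. Multiplying a score $s$ by $h$ raises $e^{s}$ to the power $h$, and every function on $H$ real numbers is a polynomial of degree less than $H$.

This observation proves both theorems within the dimensions of the original construction. The attention weights are explicit and finite, and they do not depend on the target network or on the accuracy. Apart from Lagrange interpolation, the only external tool is universal approximation by MLPs, which the original proof also uses.

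## 2 Tokenized Graph Transformer (TokenGT)

In this section, we recall the order-$k$ model of [2]. Fix $n,k\ge 1$. An input is a tensor $\mathbf X\in\mathbb R^{n^k\times d}$, with one row vector $\mathbf X_{\mathbf i}$ for each multi-index $\mathbf i=(i_1,\dots,i_k)\in[n]^k$. Each multi-index becomes a token.

**Node Identifiers.** These are the rows $\mathbf P_1,\dots,\mathbf P_n$ of a matrix $\mathbf P\in\mathbb R^{n\times d_p}$ with $\mathbf P\mathbf P^\top=\mathbf I$. The matrix may be random or depend on the input, so one set of weights must work for every such $\mathbf P$.

**Type Identifiers.** Permutations $\pi\in S_n$ act entrywise on $[n]^l$, and we call the orbits *classes*. Two multi-indices lie in the same class exactly when they have the same pattern of equalities among their entries, because a bijection between subsets of $[n]$ extends to a permutation. Hence there are at most $\mathrm{bell}(l)$ classes, the number of partitions of $[l]$.

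Number the classes of $[n]^k$ by $1,\dots,m$, and let the *type* $\tau(\mathbf i)\in[m]$ be the number of the class of $\mathbf i$. The type identifiers are trainable vectors $\mathbf E^1,\dots,\mathbf E^m\in\mathbb R^{d_e}$, where $d_e\ge1$. The augmented tokens are
$$\mathbf X^{in}_{\mathbf i}=[\mathbf X_{\mathbf i},\mathbf P_{i_1},\dots,\mathbf P_{i_k},\mathbf E^{\tau(\mathbf i)}].$$

**Main Transformer.** A trainable matrix $w^{in}$ maps the tokens to dimension $d_{\mathcal T}$. Multihead self-attention with $H$ heads, head size $d_H$ and value size $d_v$ is
$$\mathrm{MSA}(\mathbf Z)=\sum_{h=0}^{H-1}\boldsymbol\alpha^h\mathbf Z\,w_h^Vw_h^O,\qquad \boldsymbol\alpha^h=\mathrm{softmax}\!\left(\frac{\mathbf Zw_h^Q(\mathbf Zw_h^K)^\top}{\sqrt{d_H}}\right).$$
For a map $f:\mathbb R^{d_{\mathcal T}}\to\mathbb R^{d_{\mathcal T}}$ applied to each token, put
$$\mathcal T_f(\mathbf Z)=\mathbf Y+f(\mathbf Y),\qquad \mathbf Y=\mathbf Z+\mathrm{MSA}(\mathbf Z).$$
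We call $\mathcal T_f$ a *Transformer layer* when $f$ is an MLP with one hidden layer and a fixed continuous non-polynomial activation, such as ReLU or GeLU. As in the analysis of [2], there is no layer normalization.

## 3 Theoretical Analysis

We first define the target networks, then explain the idea for $k=1$, and finally state the results for every $k$.

### 3.1 Preliminary: Invariant Graph Networks

The following layers and networks are due to Maron et al. (2019) [3].

**Definition 1.** *An equivariant linear layer $L$ and an invariant linear layer $L_{k\to0}$ are maps of the form*
$$L(\mathbf X)_{\mathbf i}=\sum_{\mathbf j\in[n]^k}\mathbf X_{\mathbf j}\,w(\mathbf i,\mathbf j)+\beta_{\tau(\mathbf i)},\qquad L_{k\to0}(\mathbf X)=\sum_{\mathbf i\in[n]^k}\mathbf X_{\mathbf i}\,u_{\tau(\mathbf i)}+\beta .$$
*Here $u_r\in\mathbb R^{d\times d}$ and $\beta_r,\beta\in\mathbb R^d$, and the kernel $w(\mathbf i,\mathbf j)\in\mathbb R^{d\times d}$ depends only on the class of $(\mathbf i,\mathbf j)\in[n]^{2k}$.*

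In the notation of [2], the kernel is $\sum_\mu\mathbf B^\mu_{\mathbf i,\mathbf j}w_\mu$, where the basis tensor $\mathbf B^\mu$ is the indicator of the class $\mu$.

**Definition 2.** *A $k$-IGN with $T$ layers is a map*
$$F_k=\mathrm{MLP}_F\circ L_{k\to0}\circ L^{(T)}\circ\sigma\circ\cdots\circ\sigma\circ L^{(1)},$$
*where the $L^{(t)}$ are equivariant linear layers, $\sigma$ acts entrywise, and all activations are continuous.*

Using a common width $d$ loses nothing. Take the largest width that occurs, and pad the input, weights and biases with zeros.

### 3.2 Does Self-Attention Need to Be Sharp?

For $k=1$, equivariant layers are built from $\mathbf I$ and $\mathbf 1\mathbf 1^\top-\mathbf I$. Kim et al. obtain these matrices, up to normalization, as the limits of $\mathrm{softmax}(a\mathbf P\mathbf P^\top)$ for $a\to\pm\infty$. Consider instead $a=0$ and $a=1$:
$$\boldsymbol\alpha^0=\frac{\mathbf 1\mathbf 1^\top}{n},\qquad \boldsymbol\alpha^1=\frac{\mathbf 1\mathbf 1^\top+(e-1)\mathbf I}{n+e-1}.$$
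These two matrices already span both $\mathbf I$ and $\mathbf 1\mathbf 1^\top$, so no limit is needed. What made this work is that the score takes different values on the two classes $i=j$ and $i\ne j$. We now build such a score for every $k$.

### 3.3 Pure Transformers Interpolate Invariant Graph Networks

Throughout, we use the dimensions
$$H=\mathrm{bell}(2k),\qquad d_{\mathcal T}=d+kd_p+d_e+Hd,\qquad d_v=d,\qquad d_H=d_p+1.\tag{1}$$
The first three are those of the construction in [2], whose head size is $k^2d_p+2d_e$. The proofs are in Appendix A.1.

Let the first coordinate of $\mathbf E^r$ be $r$, and let $w^{in}$ append $H$ zero blocks of size $d$. We write
$$\langle\mathbf X\rangle=\mathbf X^{in}w^{in}=[\mathbf X^{in},\mathbf 0,\dots,\mathbf 0],$$
leaving $\mathbf P$ implicit. The vectors
$$\mathbf Q_{\mathbf i}=\Big[\tau(\mathbf i),\ \sum_{a=1}^k2^{-ka}\,\mathbf P_{i_a}\Big],\qquad \mathbf K_{\mathbf j}=\Big[\tau(\mathbf j),\ \sum_{b=1}^k2^{-b}\,\mathbf P_{j_b}\Big]$$
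are fixed linear functions of the tokens. By orthonormality, their dot product is
$$s(\mathbf i,\mathbf j)=\tau(\mathbf i)\,\tau(\mathbf j)+\sum_{a,b\in[k]}2^{-(ka+b)}\,\mathbb 1[i_a=j_b].\tag{2}$$

Head $h$ uses the query $h\sqrt{d_H}\,\mathbf Q_{\mathbf i}$, the key $\mathbf K_{\mathbf j}$ and the value $\mathbf X_{\mathbf j}$, and writes its output to its own zero block. This specifies MSA completely. On the input $\langle\mathbf X\rangle$, for all $\mathbf X$ and $\mathbf P$, we obtain
$$\boldsymbol\alpha^h_{\mathbf i,\mathbf j}=\frac{e^{h\,s(\mathbf i,\mathbf j)}}{\sum_{\mathbf j'}e^{h\,s(\mathbf i,\mathbf j')}},\qquad \mathbf Y=[\mathbf X^{in},\ \boldsymbol\alpha^0\mathbf X,\dots,\boldsymbol\alpha^{H-1}\mathbf X].\tag{3}$$

Every layer below uses this same MSA. On the rows of each type, its heads span all equivariant kernels:

**Lemma 1.** *For every kernel $w$ in Definition 1, there are matrices $c_{r,h}\in\mathbb R^{d\times d}$ such that*
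$$w(\mathbf i,\mathbf j)=\sum_{h=0}^{H-1}\boldsymbol\alpha^h_{\mathbf i,\mathbf j}\,c_{\tau(\mathbf i),h}\qquad\text{for all }\mathbf i,\mathbf j\in[n]^k.$$

Each token carries its type, so a tokenwise map can form this combination. This gives Theorem 1 of [2], which is the case $\rho=\mathrm{id}$ below, read in the first $d$ channels.

**Theorem 1.** *Let $L$ be an equivariant linear layer and let $\rho:\mathbb R\to\mathbb R$ be continuous. There is a continuous $f$ such that*
$$\mathcal T_f(\langle\mathbf X\rangle)=\langle\rho(L(\mathbf X))\rangle\qquad\text{for all }\mathbf X\text{ and }\mathbf P.\tag{4}$$
*For every compact $\mathcal X\subset\mathbb R^{n^k\times d}$ and $\varepsilon>0$, some Transformer layer with dimensions (1) satisfies (4) up to error $\varepsilon$ for all $\mathbf X\in\mathcal X$ and all $\mathbf P$.*

The output in (4) has the same format as the input, so the layers can be stacked. This gives the main theorem, Theorem 2 of [2].

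**Theorem 2.** *Let $F_k$ be a $k$-IGN with $T$ layers, let $\mathcal X$ be compact, and let $\varepsilon>0$. There are Transformer layers $\mathcal T^{(1)},\dots,\mathcal T^{(T)}$ with dimensions (1) and an MLP such that*
$$\big\|\mathrm{MLP}\circ\mathrm{sumpool}\circ\mathcal T^{(T)}\circ\cdots\circ\mathcal T^{(1)}(\mathbf X^{in}w^{in})-F_k(\mathbf X)\big\|<\varepsilon$$
*for all $\mathbf X\in\mathcal X$ and all $\mathbf P$.*

The restriction to compact sets is implicit in [2] through its use of universal approximation, and Appendix A.2 shows that Theorem 1 fails without it. The corollaries of [2] on $k$-WL and message passing use only the statement of Theorem 2, so they follow as before.

Since attention contributes no error, we also obtain an exact version:

**Corollary 1.** *Suppose that $d_e\ge2$, and that $\sigma$ and the activation of the Transformer are both ReLU. Then Theorem 2 holds with zero error on $\mathcal X$, with at most $2(m+H+1)d$ hidden units in each Transformer layer.*

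## 4 Related Work

We discuss the original proof, other expressiveness results for graph Transformers, and the sources of the interpolation idea.

**The Original Proof.** The approximation statements in Theorems 1 and 2 are due to Kim et al. (2022) [2], and theirs is the only earlier proof that we know. We keep three of their devices: one spare block of channels per head, an MLP that reads the type identifier, and the absorption of $\sigma$ into that MLP. We use none of their lemmas. The remaining steps compare as follows.

| Step | In [2] | Here |
|---|---|---|
| Scores | One signed score per class, realized by block matrices | One score (2) for all heads |
| Property required | Maximal exactly on the given class (Lemmas 2 and 3, Property 1) | Separates the classes in a row (binary digits) |
| Type identifiers | Equispaced on a circle, with a margin bound | The numbers $1,\dots,m$ |
| Softmax | Hardmax limit, with zero rows treated separately | Exact interpolation, with no cases |
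| Invariant readout | A modified last layer with channels reserved for each type | Absorbed into the last equivariant layer |

**Transformers for Graphs.** Kim et al. (2021) [4] generalized equivariant linear layers by building masks into attention. Zhou et al. (2024) [5] and Müller and Morris (2024) [6] simulated $k$-WL directly with $O(k)$ heads and suitable tokens. Those simulations concern color refinement, whereas Theorem 2 approximates a given real-valued $k$-IGN at the same depth. Godfrey et al. (2023) [7] replaced the orbit basis of equivariant layers by the diagram basis, for faster computation.

**Spanning and Interpolation.** Cordonnier et al. (2020) [8] expressed convolution with one sharp head per pixel shift, and also noted that a spanning condition on the attention vectors can replace sharpness. Recovering the level sets of a matrix from its entrywise powers is the classical Schur-Wielandt principle [9]. Lemma 1 is an application of that principle to softmax. Interpolation across heads also appears in recent work on Boolean functions [10, 11, 12]. In particular, Viswanathan et al. (2026) [12] interpolate in a weighted sum of input bits, made injective by binary weights. Our contribution is the score (2) and the resulting proof of the theorems of [2].

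## 5 Conclusion

We showed that the expressiveness theorem for TokenGT follows from polynomial interpolation in a single attention score. One fixed self-attention layer serves every $k$-IGN of a given width, and only the MLPs depend on the target.

The argument has limitations. The interpolation coefficients can be very large, so we make no claim about numerical precision or training. Individual heads do not resemble basis tensors, so we bypass the intermediate Lemma 1 of [2] and do not reprove it. As in [2], the input is a dense tensor and the MLP weights depend on $n$. A natural next question is which separating scores give well-conditioned interpolation.

## A Appendix

### A.1 Proofs

#### A.1.1 Extended Preliminary (Cont. from Section 3.1)

We use the universal approximation theorem [13] in the following form. For any continuous non-polynomial activation, every continuous map between Euclidean spaces is a limit, uniformly on compact sets, of MLPs with one hidden layer and biases. The next lemma is a standard consequence.

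**Lemma 2.** *Let $f_1,\dots,f_T$ and $\psi$ be continuous, let $\mathcal X$ be compact, and let $\varepsilon>0$. The $f_t$ can be replaced by MLPs so that $\psi\circ\mathcal T_{f_T}\circ\cdots\circ\mathcal T_{f_1}(\langle\mathbf X\rangle)$ changes by less than $\varepsilon$ for all $\mathbf X\in\mathcal X$ and all $\mathbf P$.*

*Proof.* Composition of continuous maps preserves uniform convergence on compact sets. Indeed, let $g_\nu\to g$ and $\phi_\nu\to\phi$ in this sense, and let $C$ be compact. For large $\nu$, the set $g_\nu(C)$ lies in the closed $1$-neighborhood $C'$ of $g(C)$. On $C$ we then have
$$\|\phi_\nu\circ g_\nu-\phi\circ g\|\le\sup_{C'}\|\phi_\nu-\phi\|+\|\phi\circ g_\nu-\phi\circ g\|,$$
which tends to $0$ uniformly because $\phi$ is uniformly continuous on $C'$.

Apply this to sequences of MLPs converging to the $f_t$. The claim follows because MSA is continuous and the inputs $\langle\mathbf X\rangle$ with $\mathbf X\in\mathcal X$ and $\mathbf P\mathbf P^\top=\mathbf I$ form a compact set. ∎

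#### A.1.2 Proof of Lemma 1 (Section 3.3)

*Proof.* By (2), the score is constant on each class of $[n]^{2k}$, so it takes at most $H$ values.

Fix a type $r$ and one multi-index $\mathbf i$ of that type. The exponents $ka+b$ in (2) are distinct positive integers. Hence the binary digits of $s(\mathbf i,\mathbf j)$ after the point give all equalities $i_a=j_b$, and its integer part $r\,\tau(\mathbf j)$ gives all equalities within $\mathbf j$. The equalities within $\mathbf i$ are fixed. Thus $s(\mathbf i,\mathbf j)$ determines the class of $(\mathbf i,\mathbf j)$, and with it $w(\mathbf i,\mathbf j)$.

As $\mathbf j$ varies, $w(\mathbf i,\mathbf j)$ is therefore a function of the number $e^{s(\mathbf i,\mathbf j)}$, which takes at most $H$ values. Entrywise Lagrange interpolation gives matrices $v_0,\dots,v_{H-1}$ such that, for all $\mathbf j$,
$$w(\mathbf i,\mathbf j)=\sum_{h=0}^{H-1}e^{h\,s(\mathbf i,\mathbf j)}\,v_h=\sum_{h=0}^{H-1}\boldsymbol\alpha^h_{\mathbf i,\mathbf j}\,c_{r,h},\qquad\text{where } c_{r,h}=\Big(\sum_{\mathbf j'}e^{h\,s(\mathbf i,\mathbf j')}\Big)v_h.$$
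Both $w$ and $\boldsymbol\alpha^h$ are unchanged under $(\mathbf i,\mathbf j)\mapsto(\pi\mathbf i,\pi\mathbf j)$. The same $c_{r,h}$ therefore work for every multi-index $\pi\mathbf i$, that is, for every multi-index of type $r$. ∎

#### A.1.3 Proof of Theorem 1 (Section 3.3)

*Proof.* Write a token as $[x,p,z,y]$, with features $x$, node identifiers $p$, type identifier $z$, and head blocks $y=[y_0,\dots,y_{H-1}]$. Take the $c_{r,h}$ of Lemma 1 for the kernel of $L$, and put
$$A_r(y)=\sum_hy_h\,c_{r,h}+\beta_r.$$
By (3), the token $\mathbf Y_{\mathbf i}$ has $z_1=\tau(\mathbf i)$ and $y_h=\sum_{\mathbf j}\boldsymbol\alpha^h_{\mathbf i,\mathbf j}\mathbf X_{\mathbf j}$. Lemma 1 then gives
$$A_{\tau(\mathbf i)}(y)=\sum_{\mathbf j}\mathbf X_{\mathbf j}\sum_h\boldsymbol\alpha^h_{\mathbf i,\mathbf j}\,c_{\tau(\mathbf i),h}+\beta_{\tau(\mathbf i)}=L(\mathbf X)_{\mathbf i}.$$
Define the continuous map
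$$f([x,p,z,y])=\Big[\sum_{r=1}^m\max(0,1-|z_1-r|)\,\rho(A_r(y))-x,\ \ \mathbf 0,\ \ \mathbf 0,\ \ -y\Big].$$
At $\mathbf Y_{\mathbf i}$, the term $r=\tau(\mathbf i)$ has weight $1$ and the others have weight $0$. Hence $\mathbf Y_{\mathbf i}+f(\mathbf Y_{\mathbf i})=[\rho(L(\mathbf X)_{\mathbf i}),p,z,\mathbf 0]$, which is (4). The second claim is Lemma 2 with $T=1$ and $\psi=\mathrm{id}$. ∎

#### A.1.4 Proof of Theorem 2 (Section 3.3)

*Proof.* Let $u_r$ and $\beta$ be the parameters of $L_{k\to0}$, and set
$$\tilde L(\mathbf X)_{\mathbf i}=L^{(T)}(\mathbf X)_{\mathbf i}\,u_{\tau(\mathbf i)}+\beta/n^k.$$
This is an equivariant linear layer, since the class of $(\mathbf i,\mathbf j)$ determines $\tau(\mathbf i)$. It satisfies $\mathrm{sumpool}\circ\tilde L=L_{k\to0}\circ L^{(T)}$.

Choose $f_t$ satisfying (4) for $(L,\rho)=(L^{(t)},\sigma)$ when $t<T$, and for $(\tilde L,\mathrm{id})$ when $t=T$. Let the final MLP be $\mathrm{MLP}_F$ applied to the first $d$ channels. Applying (4) $T$ times gives
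$$\mathrm{MLP}\circ\mathrm{sumpool}\circ\mathcal T_{f_T}\circ\cdots\circ\mathcal T_{f_1}(\langle\mathbf X\rangle)=F_k(\mathbf X)\qquad\text{for all }\mathbf X\text{ and }\mathbf P.\tag{5}$$
Lemma 2 with $\psi=\mathrm{MLP}\circ\mathrm{sumpool}$ completes the proof. ∎

#### A.1.5 Proof of Corollary 1 (Section 3.3)

*Proof.* Let the second coordinate of $\mathbf E^r$, unused so far, be $r^2$. The affine function $\Delta_r=z_2-2rz_1+r^2$ then equals $(\tau(\mathbf i)-r)^2$ at token $\mathbf i$.

Fix a layer in (5). As $\mathbf X$ ranges over $\mathcal X$, the blocks $y$ at this layer stay bounded, so the entries of all $A_r(y)$ lie in some interval $[-M,M]$. Since $\Delta_r\ge1$ for $r\ne\tau(\mathbf i)$, at token $\mathbf i$ we have
$$\mathrm{ReLU}\big(\pm A_{\tau(\mathbf i)}(y)\big)=\sum_{r=1}^m\mathrm{ReLU}\big(\pm A_r(y)-M\Delta_r\big).$$
Together with $\xi=\mathrm{ReLU}(\xi)-\mathrm{ReLU}(-\xi)$, this expresses $\rho(A_{\tau(\mathbf i)}(y))$ for $\rho\in\{\mathrm{ReLU},\mathrm{id}\}$ with at most $2md$ hidden units. The terms $-x$ and $-y$ take another $2(H+1)d$ units. Thus each $f_t$ agrees with a ReLU MLP of the stated size on every token that it receives, and (5) remains exact on $\mathcal X$. ∎

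### A.2 Additional Discussion on Compactness (Section 3.3)

Let $n,k\ge2$, and let $L$ keep the entries of type $1$ and set all others to zero. No Transformer layer with a Lipschitz activation approximates $L$ uniformly over all inputs, whatever its weights and dimensions.

To see this, fix $\mathbf P$ and take $\mathbf X_{\mathbf i}=x$ for every $\mathbf i$. The differences between input tokens do not depend on $x$. Each head forms convex combinations of the values and the MLP is Lipschitz, so the differences between output tokens stay bounded as $\|x\|\to\infty$. However, $L(\mathbf X)$ has two rows that differ by $x$.
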